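\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newtheorem{myt}{Theorem}
\newtheorem{myp}{Proposition}
\newtheorem{myl}{Lemma}
\newtheorem{myo}{Observation}
\newtheorem{myd}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{The approximability of non-preemptive total stretch on single and identical parallel machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the offline problem of scheduling $n$ jobs with release dates on $m$ identical machines, without preemption, so as to minimize total stretch.
The greedy online rule Shortest processing time (SPT) achieves ratio $O(\Delta)$, where $\Delta$ is the largest processing time divided by the smallest.
We prove that no polynomial-time algorithm does essentially better: for every fixed $m\ge1$ and $\varepsilon>0$, it is NP-hard to achieve ratio $\Delta^{1-\varepsilon}$.
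We also determine the approximability in terms of $n$ and $m$.
We give a polynomial-time algorithm with ratio $1+O(n\min\{m,\log n\}/m^2)$, and we show that ratio $n^{1-\varepsilon}/m^2$ is NP-hard throughout the range $m\le\sqrt n$.
Under the Exponential Time Hypothesis, both results are tight up to polylogarithmic factors.
In contrast, on a single machine with $\Delta$ fixed, we give a polynomial-time approximation scheme.
\end{abstract}

\section{Introduction}

We are given $n$ jobs and $m$ identical machines.
Job $J_j$ becomes available at its release date $r_j$ and must run on one machine, without interruption, for $p_j$ time units.
If it completes at time $C_j$, its \emph{stretch} is $s_j=(C_j-r_j)/p_j$~\cite{BCM}.
The goal is to minimize the \emph{total stretch} $\sum s_j$, or equivalently the average stretch.
The problem is written $1|r_j|\sum s_j$ for one machine, $Pm|r_j|\sum s_j$ for a fixed number of machines, and $P|r_j|\sum s_j$ when $m$ is part of the input.

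Srivastav and Trystram~\cite{ST} analyzed the SPT rule for this problem and gave guarantees that are linear in $\Delta=\max p_j/\min p_j$.
SPT is greedy and ignores the future, so one might expect an algorithm that sees the whole instance to do much better.
We ask how much better a polynomial-time algorithm can do.

\subsection{Related works}

With preemption, total stretch is easy to approximate.
Muthukrishnan et al.~\cite{MRSG} proved that Shortest remaining processing time has a constant competitive ratio on any number of machines.
Bender et al.~\cite{BMR} and Chekuri and Khanna~\cite{CK} gave approximation schemes for one machine.

Without preemption, Legrand et al.~\cite{LSV} proved that $1|r_j|\sum s_j$ is NP-hard.
Tao and Liu~\cite{TL} showed that the weighted version of SPT is $(\Delta+1)$-competitive for weighted flow time on one machine and $(\Delta+\frac32-\frac1{2m})$-competitive on $m$ machines.
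For total stretch, where the weights are $1/p_j$, the bounds in~\cite{ST} are smaller by $\frac1\Delta$.
If the machines are made faster by a constant factor, constant ratios are possible, in polynomial time on one machine (Bansal et al.~\cite{BCKPSS}) and in quasi-polynomial time on several (Im et al.~\cite{ILMT}).
Without such help, we know of no earlier result that excludes even a constant ratio for total stretch.

Related non-preemptive objectives are known to be hard to approximate.
For total flow time on one machine, Kellerer et al.~\cite{KTW} gave an $O(\sqrt n)$-approximation and a lower bound of $n^{1/2-\varepsilon}$.
On parallel machines, Leonardi and Raz~\cite{LR} proved a lower bound of $n^{1/3-\varepsilon}$, and Geng et al.~\cite{GSYZ} obtained ratio $O(\sqrt{n/m})$.
Bender et al.~\cite{BCM} proved a lower bound of $n^{1-\varepsilon}$ for maximum stretch.
Like~\cite{LLLR,KTW}, we use streams of short jobs to cut time into bins.
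The existing inapproximability proofs, however, make a single badly placed job very expensive.
This is impossible for total stretch: one more job can always be inserted at cost $O(n)$ (Lemma~\ref{insert}), while every schedule costs at least $n$.

\subsection{Contributions}

Our main result is that, for every fixed $m$ and $\varepsilon>0$, ratio $\Delta^{1-\varepsilon}$ is NP-hard to achieve (Theorem~\ref{thm-delta}).
Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm improves on the guarantee of SPT by more than a factor polylogarithmic in $\Delta$.
The proof encodes a truth value by a large batch of jobs, in a way that cannot be circumvented with the help of spare jobs.
On one machine it is necessary that $\Delta$ grows with the instance, since we give an approximation scheme for fixed $\Delta$ (Theorem~\ref{thm-ptas}).

When $\Delta$ is unrestricted, we give a deterministic algorithm with ratio $1+O(n\min\{m,\log n\}/m^2)$ (Theorem~\ref{thm-alg}).
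We show that ratio $n^{1-\varepsilon}/m^2$ is NP-hard for $m\le\sqrt n$ (Theorem~\ref{thm-n}).
Thus, unless P${}={}$NP, the best exponent of $n$ on one machine is $1$, compared with $\frac12$ for total flow time.
Moreover, the best ratio is polynomially large when $m\le n^{1/2-\varepsilon}$, and it tends to $1$ when $m\ge n^{1/2+\varepsilon}$.
The two lower bounds use different instances, and each is nearly tight in its own parameters.

Section~\ref{pre} fixes the notation.
Section~\ref{sec-delta} treats the dependence on $\Delta$, and Section~\ref{sec-n} the dependence on $n$ and $m$.
Section~\ref{conc} lists the remaining questions.

\section{Preliminaries}\label{pre}

All data are rational, all schedules are non-preemptive, and $\OPT$ denotes the optimal total stretch.
Since $s_j\ge1$, we have $\OPT\ge n$.
Job $J_j$ is \emph{pending} at time $t$ if $r_j\le t<C_j$.
Let $\omega(t)$ be the sum of $1/p_j$ over the pending jobs. Then
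\[
\sum_j s_j=\int\omega(t)\,dt .
\]
The \emph{cost} of a time interval is the integral of $\omega$ over it.
SPT starts a shortest waiting job whenever a machine is free.

We use two NP-complete problems.
In \textsc{Cubic Monotone 1-in-3 SAT}~\cite{MR}, a formula has $N$ variables and $N$ clauses.
Each clause consists of three distinct variables, and each variable occurs in three clauses.
The formula is \emph{satisfiable} if some assignment makes exactly one variable true in each clause.
Such an assignment has $N/3$ true variables, so we assume that $3$ divides $N$.

In \textsc{3-Partition}~\cite{GJ}, we are given integers $a_1,\dots,a_{3q}\in(B/4,B/2)$ with sum $qB$, where $B$ is bounded by a fixed polynomial in $q$.
The question is whether they can be split into $q$ groups of sum $B$.

ETH~\cite{IP} implies that 3-SAT has no algorithm whose running time is subexponential in the number of variables.
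Since 3-SAT reduces to both problems in polynomial time, ETH gives a constant $\delta>0$ such that they cannot be solved in time $2^{O(N^\delta)}$ and $2^{O(q^\delta)}$, respectively.

\section{Analysis of $Pm|r_j|\sum s_j$ in terms of $\Delta$}\label{sec-delta}

In Section~\ref{instance} we turn a formula into an instance made of identical phases, each of which brings exactly as much work as the machines can do.
A satisfying assignment gives average stretch at most $4$ (Section~\ref{yes}).
Conversely, a phase that is scheduled almost perfectly reveals a satisfying assignment (Section~\ref{no}).
Finally, idle time can never be made up, and so every schedule of moderate cost contains such a phase (Section~\ref{versus}).

\subsection{Structure of the instance}\label{instance}

Fix a formula, the number $m\ge 1$ of machines, and an integer $\theta\ge N+m$. Let
\begin{gather*}
k=360\,\theta,\qquad \pi_i=(2N+i)k\quad(1\le i\le N),\qquad \pi^*=\pi_N+1,\\
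\Delta=m\pi^*,\qquad M=2k\Delta,\qquad w=M^2 .
\end{gather*}
We will often use the inequalities
\begin{equation}\label{sizes}
\pi^*\le\tfrac32\pi_1,\qquad k+2\theta\le\pi_1 .
\end{equation}
A \emph{unit job} has processing time $1$.
A \emph{long job of size} $\sigma$ has processing time $m\sigma$, where $\sigma$ is $\pi_i$ or $\pi_i+1$ for some $i$.
We call it \emph{even} in the first case and \emph{odd} in the second.
The total size of a set of long jobs is congruent modulo $k$ to the number of odd jobs in it.

Time is divided into \emph{walls}, \emph{gaps} and \emph{corridors}.
A wall is an interval $[a,a+d)$ in which $m$ unit jobs are released at every integer time.
It is \emph{thin} if $d=w$ and \emph{thick} if $d=kw$.
Nothing is released in a gap.

\begin{myd}
A phase consists of the following parts, in this order.
\begin{enumerate}
\item A thick wall.
\item For $i=1,\dots,N$: the variable gap $i$, of duration $k\pi_i+\pi_2$, followed by a thick wall.
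\item For each clause $(i,j,l)$: a clause block, followed by a thick wall. The block has $k$ clause gaps separated by thin walls. Their durations are $\pi_i,\ \pi_j,\ \pi_l+1$, repeated $k/3$ times. These gaps belong to the variables $i,j,l$, respectively.
\item A corridor of duration $W\ell$, where $W$ is the total duration of the walls of a phase and $\ell=m\pi_1$. It consists of $W$ rounds of duration $\ell$. At the start of each round, $m$ jobs of size $\pi_1$ are released.
\end{enumerate}
Batch $i$ consists of $k$ jobs of size $\pi_i$ and $k$ jobs of size $\pi_i+1$.
It is released at the start of the wall preceding variable gap $i$.
In addition, $N$ helpers are released at the start of the phase: $N/3$ of size $\pi_2$ and $2N/3$ of size $\pi_1$.
\end{myd}

The instance consists of $K=4\pi_1$ consecutive phases, starting at time $0$.
Its processing times range from $1$ to $\Delta$.
We have $W\le4Nkw$, and a phase has between $2mW$ and $3mW$ jobs.
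Hence the instance can be written down in time polynomial in $\Delta$.

The idea is as follows.
The duration of variable gap $i$ is a multiple of $k$, so the number of odd jobs in it must be close to $0$ or close to $k$.
The rest of batch $i$ is then almost all odd or almost all even, and the clause blocks count the odd jobs modulo $k$.
A supply of $\theta$ spare jobs is too small to disturb these counts.

\begin{myo}\label{full}
If $t$ is the start of a phase, the work released before $t$ is exactly $mt$.
If $t$ lies in a corridor, the work released up to time $t$ is at least $mt$.
\end{myo}
\begin{proof}
Each wall and each round of a corridor releases work equal to $m$ times its duration, apart from batches and helpers.
Each variable has $k$ clause gaps in a phase.
So the total duration of the gaps of a phase is $2k\sum_i\pi_i+N\pi_2+Nk/3$.
As $\pi_1=\pi_2-k$, this is also the total size of its batches and helpers. \qed
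\end{proof}

\subsection{Schedule for a satisfiable formula}\label{yes}

\begin{myl}\label{complete}
If the formula is satisfiable, then $\OPT\le4n$.
\end{myl}
\begin{proof}
We schedule the jobs of each phase within that phase.
If variable $i$ is true, assign to variable gap $i$ the even jobs of batch $i$ and a helper of size $\pi_2$.
Otherwise assign to it the odd jobs of batch $i$ and a helper of size $\pi_1$.
In both cases the total size equals the duration of the gap.
Assign the other $k$ jobs of batch $i$ to the $k$ clause gaps of variable $i$, one to each.
Each of the $k/3$ triples of gaps in a clause block receives exactly one odd job.
Therefore, at the end of every gap, the size assigned so far exceeds the gap time so far by $0$ or $1$.
After the last gap the excess is $0$.

Run the jobs assigned to a gap consecutively on machine $1$, so that they finish exactly at the end of the gap.
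They take at most $M\le w$ time units.
So they start in the gap or in the preceding wall, and they have been released by then.
Run the corridor jobs at their release dates.

For $t$ up to the start of the corridor, let $E(t)$ be the work done on long jobs of the phase by time $t$, minus $m$ times the gap time of the phase before $t$.
The function $E$ starts at $0$, does not decrease in walls, does not increase in gaps, and equals $0$ or $m$ at the end of every gap.
Hence $E\ge0$.
Since gaps have duration at most $M$, we have $E\le m+M$ during the $M$ time units preceding the end of a gap, and $E\le m$ at all other times.

Fill every remaining unit slot before the corridor, on every machine, with a unit job, in order of release.
For integer $t$, the number of unit jobs released up to time $t$ exceeds the number of these slots ending by time $t+1$ by exactly $E(t+1)\ge0$.
So release dates are respected.
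Since $E=0$ at the start of the corridor, all unit jobs are scheduled.

Every gap is preceded by a wall, so there are at most $W/w$ gaps, and the part of the phase before the corridor lasts at most $2W$.
The total stretch of the unit jobs is therefore
\[
mW+\sum_t E(t+1)\le mW+2mW+\frac Ww M^2\le4mW .
\]
There are $2Nk+N\le\pi_1$ batch jobs and helpers, each of stretch at most $2W/\pi_1$.
The corridor jobs contribute $mW$.
The phase thus costs at most $7mW$, and it has at least $2mW$ jobs. \qed
\end{proof}

\subsection{Schedules versus assignments}\label{no}

Now fix an arbitrary schedule.
Let $I(t)$ be the idle time in $[0,t]$, summed over the machines.
Let $U(t)$ be the work left at time $t$ on the unit jobs released before $t$.

\begin{myd}
A wall $[a,a+d)$ is good if $U(t)\le\theta m$ for some integer $t\in(a+d/2,\,a+d]$, and bad otherwise.
For a good wall we fix one such $t$, its checkpoint.
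A phase is tight if
\begin{enumerate}
\item[(i)] at most $\theta+m$ long jobs of earlier phases are unfinished when it starts,
\item[(ii)] it contains at most $\theta m$ idle time, and
\item[(iii)] all its thick walls are good, and at most $\theta$ of its thin walls are bad.
\end{enumerate}
\end{myd}

\begin{myl}\label{walls}
\begin{enumerate}
\item[(a)] A bad wall of duration $d$ costs at least $\theta md/2$.
\item[(b)] Between the start of a good wall and its checkpoint, at most $\theta m$ work is done on long jobs.
\item[(c)] Let $t<t'$ be checkpoints of a tight phase. The total size of the long jobs completed in $(t,t']$ differs by at most $2\theta$ from the total duration of the gaps between $t$ and $t'$.
\end{enumerate}
\end{myl}
\begin{proof}
(a) For $d/2$ integers $t$, more than $\theta m$ unit jobs are pending throughout $[t-1,t)$.

(b) Let the wall start at $a$ and have checkpoint $t$.
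The unit jobs released in $[a,t)$ would fill all machines during $[a,t)$.
So the work done on long jobs in this interval is at most $U(t)\le\theta m$.

(c) Let $G(t)$ be the time in $[0,t]$ that lies outside walls.
Let $\Phi(t)$ be the total size of the long jobs completed by $t$, and let $X(t)$ be the work already done on the long jobs unfinished at $t$.
Counting the work done up to a checkpoint $t$ gives
\[
mt-I(t)=m\,(t-G(t))-U(t)+m\Phi(t)+X(t),
\]
that is, $m(\Phi(t)-G(t))=U(t)-X(t)-I(t)$.
As $w/2\ge\Delta$, a long job running at time $t$ was started inside the wall.
The proof of (b) therefore gives $0\le U(t)-X(t)\le\theta m$.
Subtract the identities for $t$ and $t'$, and use $0\le I(t')-I(t)\le\theta m$. \qed
\end{proof}

For the rest of this subsection, fix a tight phase.
Call a long job \emph{stray} if it is a helper of this phase or is left over from an earlier phase.
There are at most $N+\theta+m\le2\theta$ stray jobs.
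Every other long job completed between two checkpoints of the phase belongs to one of its batches.

A clause gap of variable $i$ is \emph{regular} if both adjacent walls are good, exactly one long job is completed between their checkpoints, and this job belongs to batch $i$.
We call it \emph{the job of the gap}.

\begin{myl}\label{regular}
At most $4\theta$ clause gaps are irregular.
\end{myl}
\begin{proof}
At most $2\theta$ clause gaps are adjacent to a bad wall.
Consider any other clause gap, and let it belong to variable $i$.
By Lemma~\ref{walls}(c), the long jobs completed between its two checkpoints have total size within $2\theta+1<k$ of $\pi_i$.
Since $2\pi_1\ge\pi_N+k$, there is exactly one such job, and its size is $\pi_i$ or $\pi_i+1$.
It belongs to batch $i$ unless it is stray, which happens for at most $2\theta$ gaps. \qed
\end{proof}

Let $t_0<\dots<t_N$ be the checkpoints of the first $N+1$ thick walls, so that variable gap $i$ lies between $t_{i-1}$ and $t_i$.
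Given a truth assignment, call a job of batch $i$ \emph{wrong} if it is even and variable $i$ is true, or if it is odd and variable $i$ is false.

\begin{myl}\label{assignment}
There is a truth assignment such that at most $30\theta$ wrong jobs of each batch are completed after $t_N$.
\end{myl}
\begin{proof}
Let $Q_i$ be the set of long jobs completed in $(t_{i-1},t_i]$.
Let $d_i$ be the number of irregular clause gaps of variable $i$, so $\sum d_i\le4\theta$.
The jobs of regular gaps complete after $t_N$.
Hence $Q_1\cup\dots\cup Q_N$ contains at most $k+d_i$ jobs of batch $i$.
By Lemma~\ref{walls}(b), no job of batch $i+1$ is completed by $t_i$.
So $Q_1\cup\dots\cup Q_i$ contains only stray jobs and jobs of batches $1,\dots,i$.

Let $e_i$ be the number of jobs of batches $1,\dots,i$ in $Q_{i+1}\cup\dots\cup Q_N$, with $e_0=0$.
By Lemma~\ref{walls}(c) and \eqref{sizes}, the total size of $Q_1\cup\dots\cup Q_i$ is at least
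\[
\sum_{j\le i}(k\pi_j+\pi_2)-2\theta\ \ge\ \sum_{j\le i}k(\pi_j+1).
\]
By the previous paragraph, it is at most
\[
\sum_{j\le i}(k+d_j)(\pi_j+1)-e_i\pi_1+2\theta\pi^* .
\]
Thus $e_i\pi_1\le6\theta\pi^*$, and so $e_i\le9\theta$.
It follows that $Q_i$ has at most $e_{i-1}+2\theta\le11\theta$ jobs outside batch $i$.
The total size of $Q_i$ is at least $k(\pi_i+1)$, again by Lemma~\ref{walls}(c).
Therefore $Q_i$ contains at least $k-17\theta$ jobs of batch $i$.

The duration of variable gap $i$ is a multiple of $k$, so the number of odd jobs in $Q_i$ is within $2\theta$ of a multiple of $k$.
Hence the number $o_i\in[0,k]$ of odd jobs of batch $i$ in $Q_i$ is at most $13\theta$ or at least $k-13\theta$.
In the first case make variable $i$ true. Then $Q_i$ contains at least $k-30\theta$ of the $k$ even jobs of the batch.
In the second case make it false. Then $Q_i$ contains all but $13\theta$ of the odd jobs of the batch. \qed
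\end{proof}

\begin{myp}\label{tight}
If some phase is tight, then the formula is satisfiable.
\end{myp}
\begin{proof}
Take the assignment of Lemma~\ref{assignment}, and consider a clause with $\tau\in\{0,1,2,3\}$ true variables.
Let $Q$ be the set of long jobs completed between the checkpoints of the two thick walls around its block.
The total duration of the gaps of the block is congruent to $k/3$ modulo $k$.
By Lemma~\ref{walls}(c), the number $o$ of odd jobs in $Q$ is within $2\theta$ of $k/3$ modulo $k$.

We now count $o$ directly.
The size of the job of a regular gap is at least the duration of the gap minus $1$.
By Lemmas~\ref{walls}(c) and~\ref{regular}, the jobs of $Q$ that are not jobs of regular gaps have total size at most
\[
2\theta+k+4\theta\pi^*\le7\theta\pi_1 .
\]
So there are at most $7\theta$ of them.
Exactly $\tau k/3$ gaps of the block belong to true variables.
Apart from at most $4\theta$ irregular gaps and at most $90\theta$ gaps with a wrong job, the job of a gap is odd exactly when its variable is true.
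Hence $|o-\tau k/3|\le101\theta$.

Consequently $(\tau-1)k/3$ is within $103\theta$ of a multiple of $k$.
Since $k/3=120\theta$, this forces $\tau=1$. \qed
\end{proof}

\subsection{SPT versus polynomial-time algorithms}\label{versus}

\begin{myl}\label{sound}
If the formula is unsatisfiable, then $\OPT\ge c\,n\Delta/(mN)^2$, where $c>0$ is an absolute constant.
\end{myl}
\begin{proof}
Fix a schedule. Recall that $n\le3mWK$ and $\ell=m\pi_1\ge\frac23\Delta$.

Suppose first that the first $K/2$ phases contain at least $\theta\ell$ idle time.
By Observation~\ref{full}, at least $\theta\ell$ released work is unprocessed at every time in the last $K/2$ corridors.
So $\omega\ge\theta\ell/\Delta^2$ there, and each of these corridors costs at least $W\theta\ell^2/\Delta^2\ge\frac49W\theta$.
The average stretch is $\Omega(\theta/m)$.

Otherwise, by Observation~\ref{full}, each of the first $K/2$ phases starts with less than $\theta\ell$ work left over.
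This work includes fewer than $\theta$ unstarted long jobs and at most $m$ running ones, so condition~(i) holds.
Condition~(ii) fails in at most $\theta\ell/(\theta m)=K/4$ of these phases.
By Proposition~\ref{tight}, condition~(iii) fails in at least $K/4$ phases.
By Lemma~\ref{walls}(a), each of them costs at least $\theta^2mw/2$.
Since $W\le4Nkw$, the average stretch is at least $\theta^2/(96Nk)=\Omega(\theta/N)$.

In both cases the claim follows from $\Delta=O(mN\theta)$. \qed
\end{proof}

\begin{myt}\label{thm-delta}
Fix $m\ge1$ and $\varepsilon>0$.
It is NP-hard to distinguish instances of $Pm|r_j|\sum s_j$ with $\OPT\le4n$ from instances with $\OPT>4\Delta^{1-\varepsilon}n$.
Under ETH, there is a constant $C$ such that no polynomial-time algorithm has ratio $O(\Delta/\log^C\Delta)$.
\end{myt}
\begin{proof}
We apply Lemmas~\ref{complete} and~\ref{sound}, and may assume that $N$ is large.
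For the first claim take $\theta=(N+m)^{\lceil3/\varepsilon\rceil}$.
The reduction is polynomial, and $\Delta^\varepsilon\ge N^3$, so $c\Delta/(mN)^2>4\Delta^{1-\varepsilon}$.

For the second claim take $\theta=2^{\lceil N^\delta\rceil}$.
The reduction takes time $2^{O(N^\delta)}$, and $N\le(\log_2\Delta)^{1/\delta}$.
With $C=3/\delta$, an algorithm of ratio $O(\Delta/\log^C\Delta)$ would decide satisfiability in time $2^{O(N^\delta)}$. \qed
\end{proof}

On one machine, the growth of $\Delta$ in this reduction cannot be avoided.

\begin{myt}\label{thm-ptas}
For every fixed $\Delta$, the problem $1|r_j|\sum s_j$ has a polynomial-time approximation scheme.
\end{myt}
\begin{proof}
SPT is nearly optimal while many jobs are pending, and the times at which few jobs are pending are handled by dynamic programming.
The details are in Appendix~\ref{app-ptas}. \qed
\end{proof}

\section{Analysis for $P|r_j|\sum s_j$ in terms of $n$ and $m$}\label{sec-n}

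We now allow arbitrary processing times.
We assume $m<n$, since otherwise every job can start at its release date.
In Section~\ref{inter} we build a schedule of almost optimal cost on $m+O(\log n)$ machines.
In Section~\ref{remove} we remove the extra machines.
Section~\ref{lower} shows that the resulting ratio is nearly the best possible.

\subsection{Intermediate schedule}\label{inter}

\begin{myd}
An entry is a job $J_j$ together with an interval $[a,a+p_j)$, where $a\ge r_j$.
A fractional schedule is a finite list of entries $e$ with weights $x_e\ge0$ that sum to $1$ for each job.
Its load is the maximum over $t$ of the total weight of the intervals containing $t$.
Its cost is the weighted sum of the stretches of the entries.
\end{myd}

\begin{myl}\label{frac}
A fractional schedule with $n^{O(1)}$ entries, load at most $m+1$ and cost at most $\OPT+2$ can be computed in polynomial time.
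\end{myl}
\begin{proof}
We approximately solve a configuration linear program with one configuration per machine.
The details are in Appendix~\ref{app-frac}. \qed
\end{proof}

The next step is iterated rounding in the manner of Karmarkar and Karp~\cite{KK} and of Bansal and Kulkarni~\cite{BK}.

\begin{myl}\label{round}
A schedule of total stretch at most $\OPT+2$ on $m+g$ machines, with $g=O(\log n)$, can be computed in polynomial time.
\end{myl}
\begin{proof}
Start from Lemma~\ref{frac}.
Suppose that $F>0$ entries have $0<x_e<1$, and freeze the others.
Sort the $2F$ endpoints of their intervals by time, and write $+x_e$ at a left endpoint and $-x_e$ at a right endpoint.
The weight of these entries at any given time is a prefix sum of this sequence.

Consider the linear program that minimizes the cost over new weights in $[0,1]^F$, keeping unchanged the total weight of each job and the prefix sums of lengths $8,16,24,\dots$
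The current weights are feasible.
A job with a fractional entry has at least two, so there are at most $F/2+F/4$ equations.
An optimal vertex therefore has at most $3F/4$ fractional weights.
Moving to it does not increase the cost, and changes every prefix sum by at most $7$.

After $O(\log n)$ rounds all weights are integral, and at most $m+O(\log n)$ chosen intervals contain any point.
Greedy interval coloring assigns them to that many machines. \qed
\end{proof}

\subsection{Removing the extra machines}\label{remove}

\begin{myl}\label{insert}
Given a single-machine schedule of $b$ jobs, any further job can be added in polynomial time while increasing the total stretch by at most $2b+1$.
\end{myl}
\begin{proof}
The schedule divides time into at most $2b+1$ \emph{pieces}: the $b$ execution intervals and the maximal idle intervals, the last of which is infinite.
We scan them from left to right while holding one job.
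Initially we hold the new job, and we discard the time before its release date $a$.

Suppose that we hold a job of processing time $p$ from time $a$ on.
Skip the pieces shorter than $p$, and start the job at the beginning of the first piece of length at least $p$.
If this piece is idle, stop.
Otherwise remove the job that occupied it, and continue with that job, setting $a$ to its old completion time.

Each held job completes at most $yp$ time units after $a$, where $y$ is the number of pieces examined for it.
So the total stretch grows by at most $y$.
No piece is examined twice. \qed
\end{proof}

Inserting all jobs one by one on a single machine shows that $\OPT\le n^2$.

\begin{myt}\label{thm-alg}
There is a deterministic polynomial-time algorithm for $P|r_j|\sum s_j$ with total stretch at most
\[
\OPT+O\Big(\frac{n^2}{m^2}\min\{m,\log n\}\Big).
\]
In particular, its ratio is $1+O(n\min\{m,\log n\}/m^2)$.
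\end{myt}
\begin{proof}
In the schedule of Lemma~\ref{round}, delete the $g$ machines with the fewest jobs.
This removes at most $gn/(m+g)$ jobs, each of stretch at least $1$.
Reinsert them one by one with Lemma~\ref{insert}, always on a remaining machine with the fewest jobs.
Such a machine has at most $n/m$ jobs.
The total stretch is therefore at most
\[
\OPT+2+\frac{gn}{m+g}\cdot\frac{2n}m .
\]
The claims follow from $\frac g{m+g}\le\min\{1,\frac gm\}$, $m<n$ and $\OPT\ge n$. \qed
\end{proof}

\subsection{A matching lower bound}\label{lower}

Take an instance of \textsc{3-Partition}, any $n\ge(8q+10)^2$ and any $m\le\sqrt n$. Let
\[
K=\Big\lfloor\frac n{4q+5}\Big\rfloor,\quad \Lambda=4K^2,\quad L=K^2\Lambda B,\quad T=q\Lambda B+L+\Lambda,\quad h=32m .
\]
Then $K\ge\sqrt n$ and $T\le2L$.
The instance has $K$ consecutive phases of duration $T$, starting at time $0$.
Its jobs are as follows, where offsets are measured from the start of a phase.
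\begin{itemize}
\item Each phase has $q+2$ \emph{pins} of length $1$, released at offsets $0,\Lambda B,\dots,q\Lambda B$ and $q\Lambda B+L$.
\item Each phase has $3q$ \emph{items} of lengths $\Lambda a_1,\dots,\Lambda a_{3q}$ and one \emph{filler} of length $L$, all released at offset $0$.
\item Each of the phases $1,h+1,2h+1,\dots$ has $m-1$ \emph{giants} of length $hT$, released at offset $0$.
\end{itemize}
These are at most $K(4q+3)+K/32+m\le n$ jobs.
To reach exactly $n$, add jobs of length $1$, released one per time unit from time $(K+h)T$ on.

The point of the construction is that an item which does not fit between the pins cannot afford to wait for the filler.
It must take the place of the filler, and the displaced fillers accumulate.

\begin{myl}\label{n-yes}
If the partition exists, then $\OPT\le8qn$.
\end{myl}
\begin{proof}
Run the giants at their release dates on machines $2,\dots,m$, and the added jobs at theirs.
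In each phase, machine $1$ runs without idling the first $q+1$ pins with one group of items between any two consecutive ones, then the filler, and then the last pin.
This takes $q\Lambda B+L+q+2\le T$ time units.
Pins have stretch at most $q+2$, items at most $8q$, and fillers at most $2$. \qed
\end{proof}

\begin{myl}\label{n-no}
If the partition does not exist, then $\OPT\ge K^2/(32h^2)$.
\end{myl}
\begin{proof}
Fix a schedule. We may assume that every stretch is at most $K^2$.
Then every pin completes within $\Lambda/4$ of its release, and every item within $L/2$.
In particular, they run inside their own phase, and the pins run in order of release.
Let $u_i$ be the number of machines that are not occupied by a single giant during the whole of phase $i$.
Because of the pins, $u_i\ge1$.
We claim that
\begin{equation}\label{filler}
\text{the work done on fillers during phase $i$ is at most }\ \tfrac18L+4(u_i-1)L .
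\end{equation}

If $u_i\ge2$, this work is at most $u_iT\le4(u_i-1)L$.
Let $u_i=1$, so that one machine runs all pins and items of the phase and does all its work on fillers.
Suppose that a filler runs between the last two pins.
It starts at an offset between $q\Lambda B$ and $q\Lambda B+\Lambda/4$, and it ends after offset $L/2$.
So all items of the phase precede it.
No item fits before the first pin, or between the penultimate pin and the filler.
The items therefore lie in the $q$ spaces between the first $q+1$ pins.
Each space is shorter than $\Lambda(B+1)$, so this gives a partition, a contradiction.
These $q$ spaces are also too short for a filler.
Hence fillers run only before the first pin or after the last one, for at most $\frac54\Lambda\le\frac18L$ time units of the phase.
This proves~\eqref{filler}.

Fix $\tau\le K$, and let $d$ be the number of giants of phases $1,\dots,\tau$ that are unfinished at time $\tau T$.
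At least $(m-1)\tau/h-d$ giants are finished by then, and each occupied its machine during at least $h-1$ whole phases.
Thus
\[
\sum_{i\le\tau}(u_i-1)\le(m-1)\tau-(h-1)\Big(\frac{(m-1)\tau}h-d\Big)\le\frac\tau{32}+hd .
\]
By \eqref{filler}, at most $\tau/4+4hd$ fillers are finished by time $\tau T$.
So either at least $\tau/(16h)$ giants or at least $\tau/2$ fillers are pending throughout phase $\tau$.
In both cases this phase costs at least $\tau/(16h^2)$.
Summing over $\tau$ proves the lemma. \qed
\end{proof}

\begin{myt}\label{thm-n}
Let $m=m(n)$ be a polynomial-time computable function with $1\le m(n)\le\sqrt n$ for large $n$, and consider instances with $n$ jobs and $m(n)$ machines.
Unless P${}={}$NP, no polynomial-time algorithm has ratio $O(n^{1-\varepsilon}/m^2)$ for any fixed $\varepsilon\in(0,1)$.
Under ETH, there is a constant $C$ such that none has ratio $O(n/(m^2\log^Cn))$.
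\end{myt}
\begin{proof}
The bounds of Lemmas~\ref{n-yes} and~\ref{n-no} differ by a factor $\Omega(n/(m^2q^3))$, and the reduction takes time polynomial in $n$.
For the first claim take $n=(8q+10)^{\lceil4/\varepsilon\rceil}$, so that $q^3=o(n^\varepsilon)$.
For the second take $n=2^{\lceil q^\delta\rceil}$ with $q$ large, and $C=4/\delta$. \qed
\end{proof}

\section{Concluding remarks}\label{conc}

Under ETH, and up to polylogarithmic factors, the best polynomial-time ratio for non-preemptive total stretch is $\Delta$ on any fixed number of machines, and it is $1+n/m^2$ when processing times are unrestricted.
In the first case, SPT already attains it.
We do not know whether ratio $o(\Delta)$ is possible.
We have also not determined the best ratio when $n$ and $\Delta$ are constrained together, or the dependence on $\Delta$ when $m$ grows.

\appendix
\section{Proof of Theorem~\ref{thm-ptas}}\label{app-ptas}

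\begin{proof}
Chekuri and Khanna~\cite{CK} gave a scheme for bounded $\Delta$ in the preemptive setting. The argument below is self-contained.

\emph{Rounding.}
Let $\varepsilon\le\frac12$, and scale so that $1\le p_j\le\Delta$.
Round all release dates and processing times up to multiples of $\eta=\varepsilon/(n+1)$.
For any fixed order of the jobs, this delays each completion by at most $\varepsilon$, and so changes the total stretch by a factor $1\pm O(\varepsilon)$.
We work with the rounded instance and write $\Delta$ for its largest processing time.
If jobs start as early as their order allows, every completion time is a release date plus a multiple of $\eta$ in $[0,n\Delta]$.
These values, together with one time before all releases, are the \emph{candidate} times.

\emph{The algorithm.}
Let $b=\lceil2\Delta^2/\varepsilon\rceil$.
A \emph{state} is a pair $(t,D)$, where $t$ is a candidate time and $D$ consists of the jobs released by time $t$, except at most $b$ of them.
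There is an arc from $(t,D)$ to $(t',D')$ if $t<t'$, $D\subset D'$, and SPT, started at time $t$ on the jobs of $D'\setminus D$ alone, finishes them by $t'$.
The length of the arc is the total stretch of these jobs.
We compute a shortest path from the state before all releases to a state containing all jobs.
It defines a feasible schedule.
There are $n^{O(\Delta^2/\varepsilon)}$ states.

\emph{Comparison with an optimal schedule.}
Mark the initial time and every completion time at which at most $b$ jobs are pending in an optimal schedule.
Each mark, with the jobs completed by then, is a state.
Let $t<t'$ be consecutive marks, and let $A$ be the set of jobs run between them.
SPT on $A$, started at $t$, never idles while a job of $A$ waits.
So it finishes by $t'$, and the marks form a path.

Let $\omega_A(u)$ be the sum of $1/p_j$ over the jobs of $A$ pending at time $u$ under SPT.
Let $V_p(u)$ be the remaining work of those among them with $p_j\le p$.
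Starred symbols refer to the optimal schedule.
During a maximal subinterval of $[t,t')$ on which $V_p>0$, SPT works only on jobs with $p_j\le p$, except for at most one job that was already running.
Hence $V_p(u)\le V_p^*(u)+\Delta$ for all $p$ and $u$.
If $\rho_j(u)$ denotes remaining work, then
\[
\sum_{J_j\in A\text{ pending}}\frac{\rho_j(u)}{p_j^2}=\int_1^\infty\frac{2V_p(u)}{p^3}\,dp .
\]
The left side lies between $\omega_A(u)-1$ and $\omega_A(u)$, since at most one job is partly processed.
The same holds for the optimal schedule.
Therefore $\omega_A(u)\le\omega_A^*(u)+\Delta+1$.

Let $t_1$ be the first completion time of a job of $A$ in the optimal schedule.
On $[t,t_1)$ we have $\omega_A\le\omega_A^*$, because all released jobs of $A$ are still pending in the optimal schedule.
On $[t_1,t')$ the optimal schedule has more than $b$ pending jobs, so $\varepsilon\omega^*\ge\varepsilon b/\Delta\ge\Delta+1$.
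Thus $\omega_A\le\omega_A^*+\varepsilon\omega^*$ throughout $[t,t')$.
The waiting of the jobs of $A$ before $t$ costs the same in both schedules.
Integrating and summing over the arcs shows that the path has length at most $(1+\varepsilon)\OPT$. \qed
\end{proof}

\section{Proof of Lemma~\ref{frac}}\label{app-frac}

\begin{proof}
A \emph{chain} is a sequence of at most $n$ jobs, with repetitions allowed, run in this order on one machine as early as possible, in which every stretch is at most $n^2$.
For a chain $S$, let $c(S)$ be the sum of $\lceil ns\rceil$ over the stretches $s$ of its entries, and let $n_j(S)$ be the number of occurrences of $J_j$.
By Lemma~\ref{insert}, $\OPT\le n^2$.
So an optimal schedule consists of $m$ chains, some possibly empty, whose values of $c$ sum to an integer $Z\le n\,\OPT+n\le n^3+n$.
We try every such integer $Z$ and keep the cheapest fractional schedule found.

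Define $v(S)\in\mathbb Z^{n+1}$ by
\[
v_0(S)=m\,c(S)-Z,\qquad v_j(S)=1-m\,n_j(S)\quad(1\le j\le n).
\]
Its Euclidean norm is at most $H=3n^5$.
For the correct $Z$, the vectors of the $m$ optimal chains sum to zero.

We use Blackwell's approachability argument~\cite{Bl}.
Let $\gamma=1/(7n^2)$ and $R=(H/\gamma)^2$.
Start with $z=0$, and repeat the following step $R$ times: find a chain $S$ with $\langle z^+,v(S)\rangle\le0$ and add $v(S)$ to $z$.
Here $z^+$ is the coordinatewise positive part.
If there is no such chain, abandon this $Z$. For the correct $Z$, one of the optimal chains always qualifies.
Each step satisfies
\[
\|(z+v(S))^+\|^2\le\|z^++v(S)\|^2\le\|z^+\|^2+H^2 .
\]
So at the end every coordinate of $z/R$ is at most $\gamma$.

Give weight $m/R$ to every entry of the $R$ chosen chains.
The load is at most $m$, the cost is at most $(Z+\gamma)/n$, and every job has total weight at least $1-\gamma$.
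Rescale the weights of each job to sum to $1$.
This multiplies each weight by at most $1+2\gamma$.
The load is then at most $m+1$, and for the correct $Z$ the cost is at most $(1+2\gamma)(\OPT+1+\gamma)\le\OPT+2$.

It remains to minimize $\langle z^+,v(S)\rangle$ in polynomial time.
This amounts to minimizing the \emph{value} of $S$, in which an entry of job $J_j$ with stretch $s$ contributes $z_0^+\lceil ns\rceil-z_j^+$.
Values are integers of magnitude $n^{O(1)}$.
Start with the empty chain.
For each length $1,\dots,n$ and each value, keep the earliest finishing chain of that length and value among the one-job extensions of the chains kept before.
Finishing earlier never increases the stretch of the next job.
By induction on the length, for every chain there is a kept chain of the same length whose value and finishing time are no larger.
Hence a kept chain attains the minimum. \qed
\end{proof}
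\end{document}
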